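\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short proofs for randomized approximations of Tukey's depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The random Tukey depth approximates Tukey's depth by inspecting finitely many random directions. Briend, Lugosi, and Oliveira proved that, for isotropic log-concave distributions, exponentially many directions are needed at every point of intermediate depth, whereas few directions suffice at typical points and for locating a point of depth $1/2$. We give short proofs of these three results, each in a slightly stronger form. The exponential lower bound comes from one observation: two directions that both report a depth noticeably below $1/2$ cannot be nearly opposite. By the isodiametric inequality, such directions are exponentially rare.
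\end{abstract}

\section{Introduction}
\label{sec:intro}

Tukey \cite{Tuk75} proposed to call a point central for a distribution if every halfspace containing it carries substantial mass. Let $\mu$ be a probability measure on $\R^d$, $d\ge2$, and let $X$ have law $\mu$. For a point $x\in\R^d$ and a direction $u$ in the unit sphere $S^{d-1}$, write
\[
 \ol r(x,u)=\PP\{\langle X-x,u\rangle\le0\}
 \qquad\text{and}\qquad
 \ol d(x)=\inf_{u\in S^{d-1}}\ol r(x,u)~.
\]
The number $\ol d(x)$ is the \emph{Tukey depth} of $x$. Since the infimum is hard to compute, Dyckerhoff \cite{Dyc04} and Cuesta-Albertos and Nieto-Reyes \cite{CuNi08} suggested drawing independent uniform directions $U_1,\ldots,U_k$ and reporting the \emph{random Tukey depth}
\[
 \ol D_k(x)=\min_{1\le i\le k}\ol r(x,U_i)~.
\]
This can only overestimate the depth, and the question is how many directions make the error small.

Throughout, $\mu$ is \emph{isotropic} and \emph{log-concave}: its covariance matrix is the identity and it has a density $e^{-g}$ with $g:\R^d\to\R\cup\{+\infty\}$ convex. In particular, $\ol d\le1/2$. For such measures, Briend, Lugosi, and Oliveira \cite{BLO} answered the question by a trichotomy. Its central part states that $k$ must be exponential in $d$ at every point of a given depth in $(0,1/2)$. The other two parts state that small values of $k$ work for typical points and for locating a point of depth $1/2$. The aim of this note is to simplify the proofs of all three. Like the theorems of \cite{BLO}, ours concern $\mu$ itself; see \cite[Section 1]{BLO} for the passage to samples.

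\subsection{Related literature}

The closest work is \cite{BLO}, and we know of no other proof of its theorems. Rates of convergence of $\ol D_k$ that are uniform in $x$ were obtained by Nagy, Dyckerhoff, and Mozharovskyi \cite{NDM20}.

The devices used below have all appeared in other contexts. Arias-de-Reyna, Ball, and Villa \cite{ABV98} derived concentration of measure from the Brunn--Minkowski inequality and uniform convexity. Our isodiametric step is their argument for a set and its reflection. Comparing two linear forms through a small-ball bound for one and a tail bound for the other, at the price of a logarithm, is done by Krishnapur and Sarkar \cite[Section 4]{KrSa16}. Related estimates for log-concave measures are used in learning theory \cite{BaLo13}. That a log-concave law on the line is governed by its density at the median is well known, see Bobkov \cite[Section 4]{Bob99}; Lemma \ref{lem:line} is a convenient form of this fact. The smoothing argument of Section \ref{sec:shallow} belongs to the theory of typical projections started by Sudakov \cite{Sud78}, and we use it as in \cite{Bob03,DHV06}. The union bound over facets in Section \ref{sec:deep} is that of Dyer, F\"uredi, and McDiarmid \cite{DFM92}.

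\subsection{Contributions and outline}

Each of the next three sections proves one part of the trichotomy and checks that the statement in \cite{BLO} follows. The sections are independent of each other and use no result of \cite{BLO}.

\subsubsection*{A few directions suffice for most points}

Theorem \ref{thm:shallow} in Section \ref{sec:shallow} has the following consequence.

\begin{tcolorbox}
\begin{corollary}
\label{cor:shallow}
Let $\epsilon,\gamma,\delta\in(0,1)$ and $k=\lceil(4/\epsilon)\log(2/\gamma)\rceil$. If $d$ exceeds a threshold depending only on $\epsilon,\gamma,\delta$, then $\mu(\{\ol D_k>\epsilon\})<\gamma$ with probability at least $1-\delta$.
\end{corollary}
\end{tcolorbox}

The proof in \cite{BLO} starts from Klartag's central limit theorem in total variation \cite{Kla07}, orthogonalizes the directions, and controls the resulting errors by $\chi^2$ tails and Gaussian quantile estimates. With Gaussian directions, none of these steps is needed. One deep input remains, a thin-shell estimate. An estimate of this kind is already an ingredient of Klartag's theorem.

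\subsubsection*{Intermediate depth takes exponentially many directions}

Our main contribution is the proof of Theorem \ref{thm:intermediate} in Section \ref{sec:intermediate}, which yields the following.

\begin{tcolorbox}
\begin{corollary}
\label{cor:intermediate}
For each $\gamma\in(0,1/2)$ there is $c(\gamma)>0$ with the following property. If $\ol d(x)=\gamma$, $0<\epsilon<c(\gamma)$, and $k\le\delta e^{d\epsilon^2/2}$, then $\ol D_k(x)\ge\ol d(x)+\epsilon$ with probability at least $1-\delta$.
\end{corollary}
\end{tcolorbox}

As in \cite{BLO}, we show that a single direction rarely succeeds and take a union bound. There, the single direction is handled by L\'evy's inequality and a modulus of continuity for $u\mapsto\ol r(x,u)$. Obtaining the modulus involves locating $x$ and the medians of all marginals, projecting onto a plane, and measuring cones with the help of the planar isotropic constant and three lemmas on densities. We replace this by a union bound over two halfspaces and the isodiametric inequality. Log-concavity enters only through Lemma \ref{lem:line}, which is proved in the Appendix by drawing two tangent lines. The argument also saves a logarithmic factor and gives explicit constants.

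\subsubsection*{Linearly many directions locate the median}

The measure $\mu$ is \emph{halfspace symmetric} if some point $m$, its \emph{Tukey median}, has depth $1/2$. Theorem \ref{thm:deep} in Section \ref{sec:deep} gives the following.

\begin{tcolorbox}
\begin{corollary}
\label{cor:deep}
Suppose that $\ol d(m)=1/2$, $d\ge4$, $\delta\in(0,1)$, and $k\ge e^8(d+\log(1/\delta))$. With probability at least $1-\delta$, for all $\gamma\in(0,1/4]$, every $x$ with $\ol D_k(x)\ge1/2-\gamma$ satisfies $\|x-m\|\le17\gamma\sqrt d$.
\end{corollary}
\end{tcolorbox}

Counting facets replaces the net, the Lipschitz estimate, and the radial monotonicity argument of \cite{BLO}. It also lowers the number of directions from order $d\log d$ to order $d$. This order is optimal, because for $k<d$ the function $\ol D_k$ equals $1/2$ on a whole line through $m$.

\section{Typical points}
\label{sec:shallow}

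In this section we bound the measure of the set on which the random depth exceeds $\epsilon$. The following theorem implies that of \cite[Section 2]{BLO}, which has the same hypotheses (with an unspecified universal $\kappa$) and additional error terms in both the bound and the probability. Corollary \ref{cor:shallow} follows since $(1-\epsilon/4)^k\le e^{-k\epsilon/4}$.

\begin{theorem}
\label{thm:shallow}
Let $\kappa=1/15$. There is a universal constant $c>0$ such that, if $\mu$ is isotropic and log-concave, $\epsilon\in(0,1)$, $d^{-\kappa}\le\epsilon/2$, and $k\le cd^\kappa$, then with probability at least $1-(k+1)e^{-c\sqrt d}$,
\[
 \mu\left(\{x:\ol D_k(x)>\epsilon\}\right)\le(1-\epsilon/4)^k+d^{-\kappa}~.
\]
\end{theorem}

We use two published results. Gu\'edon and Milman \cite[Theorem 1.1]{GuMi11} proved that a centered isotropic log-concave vector satisfies
\[
 \PP\left\{\big|\|X\|-\sqrt d\big|\ge t\sqrt d\right\}\le C_1e^{-c_1\sqrt d\min(t^3,t)}\qquad(t\ge0)
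\]
with universal $C_1,c_1>0$. Integrating in $t$ gives, for a universal $C_0$,
\begin{equation}
\label{eq:shell}
 \E\big|\|X\|/\sqrt d-1\big|\le C_0d^{-1/6}~.
\end{equation}
The second result is Gaussian concentration \cite[Theorem 5.6]{BLM13}: an $L$-Lipschitz function of a standard normal vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2L^2)}$.

\begin{proof}[Proof of Theorem \ref{thm:shallow}]
Translate $\mu$ so that $\E X=0$. Generate the $U_i$ by normalizing the rows of a $k\times d$ matrix $G$ of independent standard normal entries. For fixed $G$, let $\nu_G$ be the image of $\mu$ under $x\mapsto Gx/\sqrt d$. Let $N$ be a standard normal vector in $\R^k$, independent of $X$, and put $\eta=d^{-\kappa}/2\le\epsilon/4$. We claim that, for each fixed nonempty closed set $B\subset\R^k$, with probability at least $1-e^{-c\sqrt d}$,
\begin{equation}
\label{eq:oneset}
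 \nu_G(B)\le\PP\{\dist(N,B)\le\eta\}+\eta~.
\end{equation}

Set $\phi(z)=(1-\dist(z,B)/\eta)_+$ and $\Psi(G)=\int\phi\,d\nu_G\ge\nu_G(B)$. For fixed $x$, the vector $Gx$ has the law of $\|x\|N$. As $\phi$ is $(1/\eta)$-Lipschitz, \eqref{eq:shell} gives
\[
 \E\Psi(G)-\E\phi(N)\le\frac{C_0\sqrt k\,d^{-1/6}}{\eta}\le4C_0\sqrt c\,\eta\le\frac\eta2
\]
for $c$ small enough. By isotropy, $\E\|(G-G')X\|$ is at most the Frobenius norm of $G-G'$ for any fixed $G,G'$, so $\Psi$ is $1/(\eta\sqrt d)$-Lipschitz. It therefore exceeds its mean by $\eta/2$ with probability at most $e^{-d\eta^4/8}\le e^{-\sqrt d/128}$. Since $\E\phi(N)\le\PP\{\dist(N,B)\le\eta\}$, the claim follows.

Let $\Phi$ be the standard normal distribution function and define $q$ by $\Phi(q)=\epsilon/2$. Apply \eqref{eq:oneset} to the $k$ sets $B_i=\{z:z_i\le q\}$ and to $B_0=[q,\infty)^k$. As $\Phi$ is $1$-Lipschitz, with the required probability we get
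\[
 \nu_G(B_i)\le\epsilon/2+2\eta\le\epsilon\quad(1\le i\le k),
 \qquad
 \nu_G(B_0)\le(1-\epsilon/4)^k+\eta~.
\]
If $Gx/\sqrt d\notin B_0$, then $Gx/\sqrt d\in B_i$ for some $i\ge1$, and so $\ol r(x,U_i)\le\nu_G(B_i)\le\epsilon$. Hence $\mu(\{\ol D_k>\epsilon\})\le\nu_G(B_0)$.
\end{proof}

\section{The cost of intermediate depth}
\label{sec:intermediate}

In this section we prove the main theorem: at a point whose depth is bounded below, the random depth stays near $1/2$ until $k$ is exponentially large.

\begin{theorem}
\label{thm:intermediate}
Let $\mu$ be isotropic and log-concave and let $\ol d(x)\ge\gamma>0$. For every $\epsilon\in(0,1/2]$,
\[
 \PP\left\{\ol D_k(x)\le\frac12-18\,\epsilon\log\frac1{\gamma\epsilon}\right\}\le ke^{-d\epsilon^2/2}~.
\]
\end{theorem}

Corollary \ref{cor:intermediate} follows, since the threshold exceeds $\gamma+\epsilon$ when $\gamma<1/2$ and $\epsilon$ is small.

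The geometric tool is the \emph{isodiametric inequality}: a compact set $K\subset\R^d$ of diameter at most $2\rho$ has at most the volume of a ball of radius $\rho$. Indeed, $(K-K)/2$ lies in such a ball, and $\vol(K)\le\vol((K-K)/2)$ by the Brunn--Minkowski inequality. We also use Lemma \ref{lem:line} of the Appendix. It states that every marginal $Z=\langle X,w\rangle$, $w\in S^{d-1}$, satisfies, for all $s\in\R$ and $t\ge0$,
\begin{align}
 \PP\{s\le Z\le s+t\}&\le2t~,\label{eq:slab}\\
 \PP\{Z\le s\}\,\PP\{Z\ge s+t\}&\le\tfrac14e^{-t/6}~.\label{eq:tails}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:intermediate}]
Translate so that $x=0$. Put $a=6\epsilon\log\frac1{\gamma\epsilon}\ge\epsilon$ and
\[
 A=\left\{u\in S^{d-1}:\ol r(0,u)\le1/2-3a\right\}~.
\]
This set is compact, as $\ol r(0,\cdot)$ is continuous by dominated convergence.

Let $u,v\in A$. By \eqref{eq:slab}, each of the events $\{\langle X,u\rangle\le a\}$ and $\{\langle X,v\rangle\le a\}$ has probability at most $1/2-a$. Hence
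\[
 \PP\{\langle X,u+v\rangle>2a\}\ge2a~,
\]
and in particular $u+v\neq0$. The depth assumption gives $\PP\{\langle X,u+v\rangle\le0\}\ge\gamma$. Thus \eqref{eq:tails}, applied in the direction of $u+v$, yields
\[
 e^{-a/(3\|u+v\|)}\ge8a\gamma>\gamma\epsilon=e^{-a/(6\epsilon)}~.
\]
So $\|u+v\|>2\epsilon$, and by the parallelogram law $\|u-v\|\le2\rho$, where $\rho=\sqrt{1-\epsilon^2}$.

Since $2\rho\ge1$, the set $A\cup\{0\}$ has diameter at most $2\rho$. So does the sector $K=\{tu:u\in A,\ 0\le t\le1\}$, which lies in its convex hull. The probability that $U_1\in A$ is the fraction of the unit ball occupied by $K$. By the isodiametric inequality, this is at most $\rho^d\le e^{-d\epsilon^2/2}$. A union bound over $U_1,\ldots,U_k$ finishes the proof.
\end{proof}

\noindent{\bf Comparison with \cite[Section 3]{BLO}.}
The theorem there asserts that, if $\ol d(x)=\gamma\in(0,1/2)$, then
\begin{equation}
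\label{eq:original}
 \PP\left\{\ol D_k(x)\le\tfrac12-C_\gamma\,\epsilon\log^2(1/\epsilon)\right\}\le2ke^{-(d-1)\epsilon^2/2}~.
\end{equation}
For $\gamma,\epsilon\le1/2$ we have $\log\frac1{\gamma\epsilon}\le\frac{2}{\log^22}\log\frac1\gamma\log^2\frac1\epsilon$, so Theorem \ref{thm:intermediate} gives \eqref{eq:original} with $C_\gamma=75\log(1/\gamma)$. Nothing is lost by taking $\epsilon\le1/2$. Although \eqref{eq:original} is printed for all $\epsilon>0$, it cannot hold at $\epsilon=1$ for $k=1$ and large $d$, because the left-hand side is then at least $1/2$. For $\epsilon>1/2$ outside any fixed neighborhood of $1$ it is trivial, since a large enough $C_\gamma$ makes the threshold negative.

\section{Locating the Tukey median}
\label{sec:deep}

In this section we show that, for a halfspace symmetric measure, the random depth decays away from the median, simultaneously at all points.

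\begin{theorem}
\label{thm:deep}
Let $\mu$ be isotropic and log-concave with $\ol d(m)=1/2$. Let $\delta\in(0,1)$ and $\sqrt{2/d}\le h\le1/\sqrt2$. If $k\ge e^{4h^2d}(d+\log(1/\delta))$, then with probability at least $1-\delta$,
\[
 \ol D_k(x)\le\tfrac12e^{-h\|x-m\|/6}\qquad\text{for all }x\in\R^d~.
\]
\end{theorem}

Corollary \ref{cor:deep} follows by taking $h=\sqrt{2/d}$ and using $1-2\gamma\ge e^{-4\gamma}$. The proof needs a standard bound on spherical caps \cite[Lemma 2.1]{BGKKLS01}: for $\theta\in S^{d-1}$ and $\sqrt{2/d}\le h\le1$,
\begin{equation}
\label{eq:cap}
 p:=\PP\{\langle U_1,\theta\rangle\ge h\}\ge\frac{(1-h^2)^{(d-1)/2}}{6h\sqrt d}~.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Translate so that $m=0$, and let $P$ be the convex hull of $U_1,\ldots,U_k$. Suppose that $P$ contains the ball of radius $h$ about the origin. Then for each $x$ there is an $i$ with $\langle x,U_i\rangle\le-h\|x\|$. Every marginal of $\mu$ has median $0$, so \eqref{eq:tails} with $t=-s=h\|x\|$ gives $\ol r(x,U_i)\le\frac12e^{-h\|x\|/6}$, as required.

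Since $k>d$, almost surely $P$ is a full-dimensional polytope whose facets have $d$ vertices each. If $P$ does not contain the ball, then some facet has an outer unit normal $\theta$ with $\langle U_i,\theta\rangle<h$ for all $i$. Any $d$ of the points determine such a normal up to sign, and the other $k-d$ points are independent of them. The probability of failure is therefore at most
\[
 2\binom kd(1-p)^{k-d}\le2(2/p)^d(1-p/2)^k\le2(2/p)^de^{-kp/2}~,
\]
where we kept one term in the binomial expansion of $(p/2+(1-p))^k$.

Put $y=h^2d\ge2$. By \eqref{eq:cap} and $1-h^2\ge e^{-2h^2}$, we have $2/p\le12\sqrt y\,e^y\le e^{3y}$. As $e^y\ge3y+1$,
\[
 kp/2\ge(3y+1)\left(d+\log(1/\delta)\right)\ge d\log(2/p)+\log(2/\delta)~,
\]
so the probability of failure is at most $\delta$.
\end{proof}

\noindent{\bf Comparison with \cite[Section 4]{BLO}.}
The theorem there assumes that $8\sqrt2e^4\gamma\le r\le\min(e^{-4}/3,\,8e^4\gamma\sqrt{d/2})$ and that, for a universal $C$,
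\[
 k\ge C\left(d\log\frac r\gamma+\log\frac1\delta\right)\frac{\gamma\sqrt d}{r}\,e^{C\gamma^2d/r^2}~.
\]
It concludes that $\sup_{\|x-m\|\ge r}\ol D_k(x)<1/2-\gamma$ with probability at least $1-\delta$. To recover this, take $h=8e^4\gamma/r\in[\sqrt{2/d},1/\sqrt2]$ and $C=256e^8$. Then $C\gamma^2d/r^2=4h^2d$, $\log(r/\gamma)\ge1$, and $C\gamma\sqrt d/r\ge1$, so Theorem \ref{thm:deep} applies. Since $hr\le1$, it bounds the supremum by $\frac12e^{-hr/6}\le\frac12-\frac{hr}{24}<\frac12-\gamma$.

\section{Appendix}

It remains to prove \eqref{eq:slab} and \eqref{eq:tails}. We use Pr\'ekopa's theorem \cite{Pre73}, which says that integrating out some of the variables of a log-concave function leaves a log-concave function. It shows that each marginal $\langle X,w\rangle$, $w\in S^{d-1}$, has a log-concave density $f$; its variance is $1$ by isotropy. Applied to $f(y)\mathbf 1_{y\le z}$ and $f(y)\mathbf 1_{y\ge z}$, the theorem also shows that the distribution function $F$ and its complement $1-F$ are log-concave.

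\begin{lemma}
\label{lem:line}
A real random variable $Z$ with a log-concave density $f$ and variance $1$ satisfies \eqref{eq:slab} and \eqref{eq:tails} for all $s\in\R$ and $t\ge0$.
\end{lemma}

\begin{proof}
On the open interval $I=\{0<F<1\}$ the density is positive and continuous. Let $m\in I$ be the median and put $\lambda=2f(m)$. The concave functions $\log F$ and $\log(1-F)$ have slopes $\lambda$ and $-\lambda$ at $m$ and lie below their tangents, so
\begin{equation}
\label{eq:tangents}
 F(z)\le\tfrac12e^{\lambda(z-m)}
 \quad\text{and}\quad
 1-F(z)\le\tfrac12e^{-\lambda(z-m)}
 \qquad\text{for all }z\in\R~.
\end{equation}
Multiplying gives $F(s)(1-F(s+t))\le\frac14e^{-\lambda t}$. The slopes are nonincreasing, so on $I$ we have $f\le f/F\le\lambda$ to the right of $m$ and $f\le f/(1-F)\le\lambda$ to the left. It thus suffices to show that $1/6\le\lambda\le2$. This follows from Chebyshev's inequality and from \eqref{eq:tangents}, which give, respectively,
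\[
 \frac34\le\PP\{|Z-\E Z|\le2\}\le4\lambda~,
 \qquad
 1\le\E(Z-m)^2\le\int_0^\infty2te^{-\lambda t}\,dt=\frac2{\lambda^2}~.\qedhere
\]
\end{proof}

\end{document}
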